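# Bilateral Trade with Independent Valuations: Short Proofs of Tight One-Bit Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit repeated bilateral trade, where a learner quotes one price to a seller and one to a buyer and sees only whether both accepted. For independent valuations with bounded densities, Anonymous (2026) obtained the tight regret $\widetilde{\mathcal O}(T^{2/3})$ in two settings: under weak budget balance, relative to the best fixed price, and under global budget balance, relative to the best feasible distribution of price pairs.

We give short proofs of both guarantees. Each of our algorithms chooses prices optimistically and bisects a price interval once it has received a fixed quota of observations, so the cost of exploration telescopes. The only outside tools are Hoeffding's inequality, Doob's inequality and the regret bound of Exp3. Under global budget balance the proof needs no density assumption, which answers a question left open in that work.

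## 1 Introduction

In bilateral trade, a broker wants an item to pass from a seller to a buyer whenever the buyer values it more. Even for independent private valuations, this goal conflicts with truthfulness, voluntary participation and a balanced budget (Myerson & Satterthwaite, 1983). In the repeated version (Cesa-Bianchi et al., 2024), the broker posts prices to $T$ successive pairs of agents and learns to maximize the gains-from-trade (GFT).

Two budget constraints are standard. Weak budget balance (WBB) forbids a subsidy in any round. Global budget balance (GBB), due to Bernasconi et al. (2024), forbids only an overall deficit. With one-bit feedback and a bounded joint density, regret $\widetilde{\mathcal O}(T^{3/4})$ is achievable under WBB against the best fixed price (Cesa-Bianchi et al., 2024), and under GBB against the best distribution that breaks even (Lunghi et al., 2026b).

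Anonymous (2026, Theorems 1 and 2) lowered both exponents to $2/3$ for independent valuations. To our knowledge, theirs are the only proofs of these results. The GBB proof in particular is long, and it imports two further lemmas from Lunghi et al. (2026b). This raises a question:

> *Do both $\widetilde{\mathcal O}(T^{2/3})$ bounds follow from an elementary counting argument?*

**Table 1:** One-bit regret for independent valuations. BD marks results that assume bounded densities.

| Setting | Lower bound | Anonymous (2026) | This paper |
|---|---|---|---|
| WBB, best fixed price | $\Omega(T^{2/3})$, Cesa-Bianchi et al. (2024) | $\mathcal O(T^{2/3}\log^{4/3}T)$, BD | $\mathcal O(T^{2/3}\log^{4/3}T)$, BD [Thm. 1] |
| GBB, best feasible distribution | $\Omega(T^{2/3})$, Chen et al. (2026) | $\widetilde{\mathcal O}(T^{2/3})$, BD | $\mathcal O(T^{2/3}\log^{10/3}T)$, any marginals [Thm. 2] |

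### 1.1 Our Contribution and Techniques

We show that they do, by proving both upper bounds with simpler algorithms (Table 1). Each algorithm keeps estimates at a set of *known* prices. It selects a target optimistically and posts prices between the known prices that bracket the target. When a bracket has received its quota of $\widetilde{\mathcal O}(T^{2/3})$ observations, its midpoint becomes known. We charge each observation the increase of a monotone function across its bracket. These charges telescope along each of the $\mathcal O(\log T)$ levels of the dyadic tree.

**The WBB algorithm.** Here the quota counts rounds, and the charge is the length of the bracket. We keep the recursion of Anonymous (2026), but apply it to unconditional surpluses, whose errors simply add. One optimism inequality replaces the pruning analysis and the separate treatment of exploration and exploitation.

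**The GBB algorithm.** The larger simplification is here, and it comes from letting the quota count *trades*. A fixed number of trades determines a ratio of acceptance probabilities to a fixed accuracy, however rarely the other agent accepts. A bracket may wait a long time for its trades, but the wait is cheap. If $F$ is the seller's distribution function, the loss per trade is essentially the increase of $x+\log F(x)$ across the bracket (Lemma 4).

This one estimate removes most components of the earlier proof:

- Its family of candidate laws, and the joint optimization over laws and prices, become plug-in estimates and a linear program.
- Its nested dyadic paths and its rule for selecting nodes become one bracket per price.
- Its KL confidence sets and adaptive block lengths become a fixed quota.

We also prove the discretization and profit bounds that we need. Discretization is by randomized rounding, which uses independence in place of a density.

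### 1.2 Related Work

The decomposition of GFT and the estimation of its integrals by uniform prices come from Cesa-Bianchi et al. (2024); see Lunghi et al. (2026b) for unequal prices. Chen et al. (2026) estimate acceptance probabilities as products of ratios along a recursive subdivision, and reach $\widetilde{\mathcal O}(T^{2/3})$ under GBB against the best fixed price. From Anonymous (2026) we take the recursion (6) and the observation that trade counts can be pooled across the other agent's prices.

Bernasconi et al. (2024) introduced the use of a profit-maximizing bandit to finance exploration. Our Lemma 5 is a variant of their comparison of GFT with profit, as extended by Lunghi et al. (2026b, Lemma 7.1). Calling that bandit whenever the balance is below one, and examining its last call, is due to Lunghi et al. (2026a). We reprove every fact that we use from these papers. For the different objective of profit, Castiglioni et al. (2026) and Brüstle et al. (2026) obtain $\widetilde{\mathcal O}(T^{2/3})$ regret without independence; we do not use their results.

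Outside bilateral trade, we draw on optimistic refinement of intervals (Munos, 2011), on declaring a state known after a fixed number of visits (Brafman & Tennenholtz, 2002), and on optimistic linear programs for constrained bandits (Agrawal & Devanur, 2014), which Lunghi et al. (2026b) also use. What we add is the trade quota with its logarithmic charge, and the rounding argument in Lemma 3.

## 2 Preliminaries

The valuations $(s_t,b_t)\in[0,1]^2$, $t=1,\dots,T$, are i.i.d. copies of a pair $(s,b)$ with independent coordinates and unknown law.

**Notation.** Logarithms are natural, and $\mathcal O(\cdot)$ hides absolute constants from here on. Assume $T\ge3$. Let $K=2^J$ be the least power of two with $K^3\log T\ge T$, and let $n\triangleq\lceil K^2\log T\rceil$. Then $2\le K\le T$, $J=\mathcal O(\log T)$, and

$$\max\big\{T/K,\ \sqrt T,\ \sqrt{KT\log K}\big\}\le n=\mathcal O(T^{2/3}\log^{1/3}T).\tag{1}$$

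**Learning protocol.** The learner knows $T$. In round $t$ it posts $(p_t,q_t)\in[0,1]^2$ and sees only $Z_t\triangleq\mathbb 1\{s_t\le p_t,\ b_t\ge q_t\}$. We write $\mathbb E_t$ for expectation given everything before round $t$. Define

$$F(p)\triangleq\Pr[s\le p],\qquad G(q)\triangleq\Pr[b\ge q],\qquad H(p,q)\triangleq F(p)G(q),$$

$$\mathsf{GFT}(p,q)\triangleq\mathbb E\big[(b-s)\mathbb 1\{s\le p,\ b\ge q\}\big],\qquad \mathsf{PRO}(p,q)\triangleq(q-p)H(p,q).$$

For a distribution $\gamma$ on pairs and a function $V$, let $V(\gamma)$ be the mean of $V$ under $\gamma$. All procedures are cut off after round $T$.

**Budget balance.** WBB requires $p_t\le q_t$ for all $t$. GBB requires $\Pi_T\ge0$ on every sample path, where $\Pi_t\triangleq\sum_{r\le t}(q_r-p_r)Z_r$.

**Benchmarks and regret.** Let $\mathsf{GFT}^\star_{\rm W}\triangleq\sup_z\mathsf{GFT}(z,z)$. Let $\mathsf{GFT}^\star_{\rm G}$ be the supremum of $\mathsf{GFT}(\gamma)$ over all *feasible* distributions $\gamma$ on $[0,1]^2$, meaning those with $\mathsf{PRO}(\gamma)\ge0$. For $\bullet\in\{\mathrm W,\mathrm G\}$,

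$$\mathsf{REG}_\bullet\triangleq T\cdot\mathsf{GFT}^\star_\bullet-\mathbb E\sum_t\mathsf{GFT}(p_t,q_t).$$

**GFT decomposition.** The functions $A(p)\triangleq\int_0^pF=\mathbb E(p-s)_+$ and $B(q)\triangleq\int_q^1G=\mathbb E(b-q)_+$ are 1-Lipschitz, with $0\le A\le F$ and $0\le B\le G$. Writing $b-s=(p-s)+(b-q)+(q-p)$ and using independence,

$$\mathsf{GFT}(p,q)=A(p)G(q)+F(p)B(q)+(q-p)F(p)G(q).\tag{2}$$

**Observation 1.** *On a rectangle $C=[u,v]\times[u',v']\subseteq[0,1]^2$, each of $\mathsf{GFT}$ and $\mathsf{PRO}$ varies by at most*

$$w(C)\triangleq H(v,u')-H(u,v')+(v-u+v'-u')\,H(v,u').\tag{3}$$

*Proof.* The trade event of a pair in $C$ contains that of $(u,v')$ and is contained in that of $(v,u')$. Two such events thus differ with probability at most $H(v,u')-H(u,v')$, and $|b-s|,|q-p|\le1$. The last term covers the change in $q-p$. □

**Brackets.** Let $\mathcal P\triangleq\{0,1/K,\dots,1\}$. Let $\mathcal I$ consist of the $K-1$ dyadic intervals $[i2^{-j},(i+1)2^{-j}]\subseteq[0,1]$ of depths $j=0,\dots,J-1$.

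A set of *known* prices starts as $\{0,1\}$. For $x\in\mathcal P$, let $x^-\le x\le x^+$ be the nearest known prices on either side. We call $[x^-,x^+]$ the *bracket* of $x$ and write $x^\circ$ for its midpoint. The known set grows only by *splitting* a bracket, which makes its midpoint known. Thus a bracket is a single point if $x$ is known, and belongs to $\mathcal I$ otherwise. Once split, an interval is never a bracket again.

The endpoints of an interval in $\mathcal I$ are $0$, $1$ or midpoints of intervals of smaller depth. Since each depth tiles $[0,1]$, every function $\Phi$ satisfies

$$\sum_{[u,v]\in\mathcal I}\big(\Phi(v)-\Phi(u)\big)=J\,\big(\Phi(1)-\Phi(0)\big).\tag{4}$$

**Estimation.** Call an average of $n$ i.i.d. Bernoulli variables *accurate* if it is within $1/K$ of its mean. By Hoeffding's inequality, this fails with probability at most $2e^{-2n/K^2}\le2/T^2$. For $a,c\ge0$, let $\operatorname{ratio}(a,c)$ be $a/c$ if $a<c$, and $1$ otherwise.

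**Observation 2.** *If $0\le a\le c$, and $\hat a,\hat c\ge0$ are within $1/K$ of $a,c$ respectively, then $|c\cdot\operatorname{ratio}(\hat a,\hat c)-a|\le2/K$.*

*Proof.* If $\hat a<\hat c$, the left side is at most $(\hat a/\hat c)|c-\hat c|+|\hat a-a|\le 2/K$. Otherwise it is $c-a\le\hat c-\hat a+2/K\le2/K$. □

## 3 Weak Budget Balance against the Fixed-Price Benchmark

In this section and Appendix A, both valuations have densities at most a known $M\ge1$. Then (3) gives

$$w([u,v]^2)\le4M(v-u).\tag{5}$$

By (2), $\mathsf{GFT}(z,z)$ is the sum of the surpluses $W_S(z)\triangleq A(z)G(z)$ and $W_B(z)\triangleq F(z)B(z)$. For $u<z<v$, $X\sim\mathrm{Unif}[u,z]$ and $Y\sim\mathrm{Unif}[z,v]$, cutting the integrals at $u$ and $v$ yields

$$\begin{aligned}W_S(z)&=A(u)G(z)+(z-u)\,\mathbb E H(X,z),\\ W_B(z)&=F(z)B(v)+(v-z)\,\mathbb E H(z,Y).\end{aligned}\tag{6}$$

**Algorithm overview.** The leading terms in (6) are $W_S(u)$ and $W_B(v)$ scaled down by ratios of trade probabilities. Algorithm 1 uses this to pass estimates from the ends of the most promising bracket to its midpoint.

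> **Algorithm 1** BISECT-WBB
>
> Set $\widehat W_S=\widehat W_B=0$ at $0$ and $1$. Repeat:
>
> 1. Choose $x\in\mathcal P$ maximizing $\overline g(x)\triangleq\widehat W_S(x^-)+\widehat W_B(x^-)+4M(x^+-x^-)$.
> 2. If $x$ is known, post $(x,x)$ once and return to step 1.
> 3. Let $(u,z,v)=(x^-,x^\circ,x^+)$. Post each of $(u,u)$, $(u,z)$, $(X,z)$, $(v,v)$, $(z,v)$, $(z,Y)$ for $n$ rounds, redrawing $X,Y$ every round. Let $\widehat H$ denote the six trade frequencies.
> 4. Split $[u,v]$ and set
>
> $$\begin{aligned}\widehat W_S(z)&=\operatorname{ratio}\big(\widehat H(u,z),\widehat H(u,u)\big)\,\widehat W_S(u)+(z-u)\widehat H(X,z),\\ \widehat W_B(z)&=\operatorname{ratio}\big(\widehat H(z,v),\widehat H(v,v)\big)\,\widehat W_B(v)+(v-z)\widehat H(z,Y).\end{aligned}$$

**Theorem 1.** *For independent valuations with densities at most $M$, Algorithm 1 satisfies WBB and has $\mathsf{REG}_{\rm W}=\mathcal O(M\,T^{2/3}\log^{4/3}T)$.*

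*Proof sketch.* Each level of the tree adds at most $3/K$ to the estimation error. By optimism, a round in a bracket of length $\ell$ then costs $\mathcal O(M\ell+(M+J)/K)$. By (4), these lengths sum to at most $6nJ$. Appendix A has the details. □

## 4 Global Budget Balance against the Distribution Benchmark

The two marginals are now arbitrary and may have atoms. Suppose that a fair coin offers the seller either $z$ or $v$. Whatever the buyer's price $q$,

$$\Pr[\text{the offer was }z\mid\text{trade}]=\frac{F(z)G(q)}{F(z)G(q)+F(v)G(q)}=\frac{F(z)}{F(z)+F(v)}.\tag{7}$$

So $n$ trades let us pass from an estimate of $F(v)$ to an estimate of $F(z)$ for $z<v$, starting from $F(1)=1$. On the buyer's side we start from $G(0)=1$. Such offers can lose money, so Algorithm 2 alternates between two routines, each paused while the other runs.

> **Algorithm 2** BISECT-GBB
>
> In each round $t$:
>
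> - If $\Pi_{t-1}<1$ (a *saving* round), take one step of Exp3 with horizon $T$ and arm set $\mathcal I$. Arm $[u,v]$ posts $(u,v)$ and has reward $(v-u)Z_t$.
> - Otherwise (a *learning* round), run LEARN for one round.

**LEARN subroutine.** The seller and the buyer have separate sets of known prices, which carry estimates $\widehat F$ and $\widehat G$. The *cell* of $(p,q)\in\mathcal P^2$ is $C(p,q)\triangleq[p^-,p^+]\times[q^-,q^+]$. A hat on $\mathsf{GFT}$, $\mathsf{PRO}$ or $w$ means that $\widehat F,\widehat G,\widehat A,\widehat B$ are substituted in (2), in $(q-p)F(p)G(q)$, or in (3). With $\eta\triangleq4J/K$, the optimistic values are

$$\overline V(p,q)\triangleq\widehat V(p^+,q^-)+\widehat w(C(p,q))+15\eta,\qquad V\in\{\mathsf{GFT},\mathsf{PRO}\}.\tag{8}$$

> **Algorithm 3** LEARN
>
> *Boundary phase ($4n$ rounds; $X,Y\sim\mathrm{Unif}[0,1]$ are redrawn every round).*
>
> 1. Post $(X,0)$ for $n$ rounds. Let $\widehat A(p)$ be the fraction with a trade and $X\le p$.
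> 2. Post $(1,Y)$ for $n$ rounds. Let $\widehat B(q)$ be the fraction with a trade and $Y\ge q$.
> 3. Post $(0,0)$ and $(1,1)$ for $n$ rounds each. Let $\widehat F(0)$ and $\widehat G(1)$ be the respective trade frequencies, and set $\widehat F(1)=\widehat G(0)=1$.
>
> *Main loop (one round per iteration).*
>
> 4. Choose a distribution $\gamma_t$ on $\mathcal P^2$ maximizing $\overline{\mathsf{GFT}}(\gamma)$ subject to $\overline{\mathsf{PRO}}(\gamma)\ge0$. If this linear program is infeasible, choose any distribution on $\mathcal P^2$.
> 5. Draw a target $(p,q)\sim\gamma_t$. Using two independent fair coins, post $p_t\in\{p^\circ,p^+\}$ and $q_t\in\{q^-,q^\circ\}$.
> 6. If $Z_t=1$, credit the trade to each of the target's two brackets that is not a single point.
> 7. If the seller's bracket now has $n$ trades, $m$ of them at $p^\circ$, set $\widehat F(p^\circ)=\operatorname{ratio}(m,n-m)\widehat F(p^+)$ and split it.
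> 8. If the buyer's bracket now has $n$ trades, $m$ of them at $q^\circ$, set $\widehat G(q^\circ)=\operatorname{ratio}(m,n-m)\widehat G(q^-)$ and split it.

**Theorem 2.** *For arbitrary independent valuations, Algorithm 2 satisfies GBB and has $\mathsf{REG}_{\rm G}=\mathcal O(T^{2/3}\log^{10/3}T)$.*

*Proof sketch.* With high probability all estimates have error at most $\eta$ (Lemma 2). A main-loop round then falls short in GFT and in profit by $\mathcal O(w+\eta)$ in expectation, where $w$ is evaluated on the target's cell (Lemma 3). These shortfalls total $\mathcal O(J^2n)$ (Lemma 4). Recovering the lost profit in saving rounds costs another factor $\mathcal O(J)$ (Lemma 5). Appendix B has the details. □

## A Deferred Proofs for the WBB Algorithm

**Lemma 1.** *With probability at least $1-12/T$, the estimates $\widehat W_S$ and $\widehat W_B$ have error at most $3J/K$ at every price that is ever known.*

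*Proof.* There are fewer than $6K$ possible blocks of $n$ rounds, and the bits of a block are i.i.d. given the history at its start. So with probability at least $1-12K/T^2\ge1-12/T$, every computed frequency is accurate. Assume this.

The initial values are exact, because $A(0)=B(1)=0$ and, for valuations with densities, $F(0)=G(1)=0$. Consider a split of $[u,v]$ at $z$, and let $r\in[0,1]$ be the ratio used for $\widehat W_S(z)$. Write $A(u)=\lambda F(u)$ with $\lambda\in[0,1]$. Then $W_S(u)=\lambda H(u,u)$ and $A(u)G(z)=\lambda H(u,z)$. Since $H(u,z)\le H(u,u)$, eq. (6) and Observation 2 give

$$\begin{aligned}|\widehat W_S(z)-W_S(z)|&\le r\,|\widehat W_S(u)-W_S(u)|+\lambda\,|rH(u,u)-H(u,z)|+1/K\\&\le|\widehat W_S(u)-W_S(u)|+3/K.\end{aligned}$$

The same holds for $W_B$ with $v$ in place of $u$. Induction over the $J$ depths proves the lemma. □

*Proof of Theorem 1.* Every posted pair has $p_t\le q_t$, so WBB holds. On the event of Lemma 1, Observation 1 and (5) give, for all $x\in\mathcal P$ and $e\in[x^-,x^+]^2$,

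$$\mathsf{GFT}(x,x)-\frac{6J}K\ \le\ \overline g(x)\ \le\ \mathsf{GFT}(e)+8M(x^+-x^-)+\frac{6J}K.$$

Applied to intervals of length $1/K$, they also give $\max_{x\in\mathcal P}\mathsf{GFT}(x,x)\ge\mathsf{GFT}^\star_{\rm W}-4M/K$. Both prices posted in round $t$ lie in the bracket of a maximizer of $\overline g$. If $\ell_t$ is the length of that bracket, then

$$\mathsf{GFT}^\star_{\rm W}-\mathsf{GFT}(p_t,q_t)\le8M\ell_t+(4M+12J)/K.$$

Each interval of $\mathcal I$ is used for at most $6n$ rounds, so (4) with $\Phi(x)=x$ gives $\sum_t\ell_t\le6nJ$. Off the event of Lemma 1, a round costs at most $1$. By (1),

$$\mathsf{REG}_{\rm W}\le48MJn+(4M+12J)n+12=\mathcal O(M\,T^{2/3}\log^{4/3}T).\qquad\square$$

## B Deferred Proofs for the GBB Algorithm

### B.1 The Learning Subroutine

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-10/T$ on which all computed values of $\widehat A,\widehat B,\widehat F,\widehat G$ on $\mathcal P$ have error at most $\eta$.*

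*Proof.* Fix a seller interval $[u,v]\in\mathcal I$ with midpoint $z$. If $F(v)=0$, it is never credited with a trade. Otherwise put $\alpha=F(z)/(F(z)+F(v))\le1/2$.

Condition on the history before a round, and on that round crediting a trade to $[u,v]$. By (7), this trade is at $z$ with probability $\alpha$. Hence the indicators that successive credited trades are at $z$ are i.i.d. Bernoulli$(\alpha)$, once we pad them with independent copies if fewer than $n$ trades are credited. The fraction $m/n$ in step 7 is their average. Buyer intervals are symmetric.

Let $\mathcal E$ be the event that all computed fractions $m/n$ and all computed boundary averages are accurate. There are at most $2(K-1)+2(K+1)+2\le5K$ of them, so $\Pr[\mathcal E^c]\le10K/T^2\le10/T$.

The boundary averages are unbiased, so on $\mathcal E$ their errors are at most $1/K\le\eta$. At a split, Observation 2 with $a=\alpha$ and $c=1-\alpha\ge1/2$ shows that $r=\operatorname{ratio}(m,n-m)$ is within $4/K$ of $\alpha/(1-\alpha)=F(z)/F(v)$. Therefore

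$$|\widehat F(z)-F(z)|\le r\,|\widehat F(v)-F(v)|+|rF(v)-F(z)|\le|\widehat F(v)-F(v)|+4/K.$$

Since $\widehat F(1)$ is exact, induction over the $J$ depths bounds the error by $4J/K=\eta$. The same argument applies to $\widehat G$, starting from $\widehat G(0)$. □

In a main-loop round with target $(p,q)$, let $w_t\triangleq w(C(p,q))$. In a learning round, define the *shortfall*

$$d_t\triangleq\max\big\{0,\ \mathsf{GFT}^\star_{\rm G}-\mathbb E_t\mathsf{GFT}(p_t,q_t),\ -\mathbb E_t\mathsf{PRO}(p_t,q_t)\big\}\le2.$$

Each quantity is set to zero in the remaining rounds.

**Lemma 3.** *On $\mathcal E$, every main-loop round has $d_t\le2\,\mathbb E_tw_t+29\eta$.*

*Proof.* Let $V\in\{\mathsf{GFT},\mathsf{PRO}\}$. The estimates in Lemma 2 lie in $[0,1]$, so a product of two has error at most $2\eta$. In (8), $\widehat V$ therefore has error at most $6\eta$, and $\widehat w$ at most $8\eta$. By Observation 1, for all $(p,q)\in\mathcal P^2$ and $e\in C(p,q)$,

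$$V(p,q)+\eta\ \le\ \overline V(p,q)\ \le\ V(e)+2w(C(p,q))+29\eta.\tag{9}$$

Next take any $(p,q)\in[0,1]^2$. As $F$ is monotone, we can round $p$ at random to an adjacent grid point $\tilde p$ so that $\mathbb EF(\tilde p)=F(p)$. Independently, round $q$ to $\tilde q$ so that $\mathbb EG(\tilde q)=G(q)$. Then (2) gives

$$\mathsf{GFT}(p,q)=\mathbb E\big[A(p)G(\tilde q)+F(\tilde p)B(q)+(q-p)F(\tilde p)G(\tilde q)\big],$$

and the last term alone has mean $\mathsf{PRO}(p,q)$. Replacing $A(p)$, $B(q)$ and $q-p$ by $A(\tilde p)$, $B(\tilde q)$ and $\tilde q-\tilde p$ changes either expression by at most $4/K\le\eta$. Thus $\mathbb EV(\tilde p,\tilde q)\ge V(p,q)-\eta$.

Round a feasible $\gamma$ in this way to a distribution $\tilde\gamma$ on $\mathcal P^2$. The left half of (9) gives $\overline V(\tilde\gamma)\ge V(\gamma)$ for both choices of $V$. So the linear program is feasible, and

$$\overline{\mathsf{GFT}}(\gamma_t)\ge\mathsf{GFT}^\star_{\rm G},\qquad\overline{\mathsf{PRO}}(\gamma_t)\ge0.$$

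Finally, the posted pair lies in the target's cell. Apply the right half of (9) with $e=(p_t,q_t)$, and average over the target and the coins. □

**Lemma 4.** *$\mathbb E\sum_tw_t\le26J^2n$.*

*Proof.* The functions

$$\Phi(x)\triangleq x+\log\big(F(x)+1/K\big),\qquad\Psi(x)\triangleq x-\log\big(G(x)+1/K\big)$$

are increasing, and each rises by at most $1+\log(K+1)\le3J$ over $[0,1]$. In a main-loop round with target $(p,q)$, define the charge

$$\kappa_t\triangleq\Phi(p^+)-\Phi(p^-)+\Psi(q^+)-\Psi(q^-),$$

and let $\kappa_t=0$ in other rounds. On each side, an interval of $\mathcal I$ is credited with at most $n$ trades, and one-point brackets carry no charge. By (4), on every sample path,

$$\sum_tZ_t\kappa_t\le2\cdot n\cdot J\cdot3J=6J^2n.$$

To compare $w_t$ with $\kappa_t$, note that for $0\le a\le c$,

$$c-a=\Big(c+\frac1K\Big)\Big(1-\frac{a+1/K}{c+1/K}\Big)\le c\log\frac{c+1/K}{a+1/K}+\frac1K,$$

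because $1-y\le\min\{1,\log(1/y)\}$ for $y>0$. Apply this to the two differences on the right of

$$H(p^+,q^-)-H(p^-,q^+)\le\big(F(p^+)-F(p^-)\big)G(q^-)+F(p^+)\big(G(q^-)-G(q^+)\big).$$

By (3), we obtain $w_t\le H(p^+,q^-)\,\kappa_t+2/K$.

Given the past and the target, $\kappa_t$ is fixed and $(p^+,q^-)$ is posted with probability at least $1/4$. A trade therefore has probability at least $H(p^+,q^-)/4$. Hence

$$\mathbb E\sum_tw_t\le4\,\mathbb E\sum_tZ_t\kappa_t+2T/K\le24J^2n+2n.\qquad\square$$

### B.2 Regret Analysis of the Algorithm

Let $R\triangleq\max_{[u,v]\in\mathcal I}\mathsf{PRO}(u,v)$ be the best mean reward available to Exp3.

**Lemma 5.** *$\mathsf{GFT}^\star_{\rm G}\le8J(R+1/K)$.*

*Proof.* Put $\rho=4(R+1/K)$. We claim that $(y-x)H(x,y)\le\rho$ for $0\le x\le y\le1$. This is clear if $y-x<4/K$. Otherwise, let $h$ be the largest number of the form $2^{-j}$ with $2h\le y-x$. Then $h\ge2/K$ and $y-x<4h$, and $[x,y]$ contains some $[u,v]\in\mathcal I$ of length $h$. So $(y-x)H(x,y)\le4hH(u,v)\le4R$, proving the claim.

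Consequently, both $A(q)G(q)=\int_0^qH(x,q)\,\mathrm dx$ and $F(p)B(p)=\int_p^1H(p,y)\,\mathrm dy$ are at most

$$\int_0^1\min\{1,\rho/\ell\}\,\mathrm d\ell\le2/K+\rho\log(K/2)\le J\rho.$$

Thus every pair satisfies

$$\begin{aligned}\mathsf{GFT}(p,q)+\mathsf{PRO}(p,q)&=\mathbb E\big[\big((q-s)+(b-p)\big)\mathbb 1\{s\le p,\ b\ge q\}\big]\\&\le A(q)G(q)+F(p)B(p)\le2J\rho.\end{aligned}$$

Averaging over a feasible distribution proves the lemma. □

We use two standard facts.

- **Exp3** (Auer et al., 2002, Corollary 3.2). Consider $k$ arms with i.i.d. rewards in $[0,1]$ and a known horizon $T$. The gaps between the best mean and the means of the arms that Exp3 pulls have expected sum at most $3\sqrt{kT\log k}$.
- **Doob's inequality.** A square-integrable martingale $(L_t)$ satisfies $\mathbb E\max_{t\le T}|L_t|\le2(\mathbb EL_T^2)^{1/2}$.

*Proof of Theorem 2.* A saving round cannot lose money. A learning round starts with a balance of at least $1$ and loses at most $1$. So $\Pi_t\ge0$ for all $t$ on every sample path, and GBB holds.

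The boundary phase has at most $4n$ rounds. Lemmas 2–4 and (1) therefore give

$$D\triangleq\mathbb E\sum_td_t\le8n+52J^2n+29\eta T+2T\Pr[\mathcal E^c]=\mathcal O(J^2n).$$

Let $N$ be the number of saving rounds and $S$ their total profit. Let $L_t$ be the sum of $(q_r-p_r)Z_r-\mathbb E_r\mathsf{PRO}(p_r,q_r)$ over the learning rounds $r\le t$. The type of a round is determined by the past, so $(L_t)$ is a martingale. Its increments have variance at most $1$.

Round $1$ is a saving round; let $\sigma$ be the last one. Then

$$2>\Pi_\sigma\ge S-\sum_td_t-\max_t|L_t|,$$

and Doob's inequality yields $\mathbb ES\le2+D+2\sqrt T$.

Each call to Exp3 meets valuations independent of the past, so Exp3 faces a stochastic bandit with $K-1$ arms. Extend its run to $T$ calls with fictitious rounds. This only adds nonnegative gaps, so

$$R\cdot\mathbb EN-\mathbb ES=\mathbb E\sum_{t\text{ saving}}\big(R-\mathsf{PRO}(p_t,q_t)\big)\le3\sqrt{KT\log K}\le3n.$$

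Hence $R\cdot\mathbb EN=\mathcal O(J^2n)$. Learning rounds contribute at most $D$ to the regret, and saving rounds have nonnegative GFT. By Lemma 5 and (1),

$$\mathsf{REG}_{\rm G}\le D+\mathsf{GFT}^\star_{\rm G}\cdot\mathbb EN\le D+8J\,(R\cdot\mathbb EN+T/K)=\mathcal O(J^3n)=\mathcal O(T^{2/3}\log^{10/3}T).\qquad\square$$

## C Conclusion and Future Work

Both $\widetilde{\mathcal O}(T^{2/3})$ guarantees follow from optimism, a fixed quota per dyadic interval, and the telescoping identity (4). Under GBB, independence alone suffices, which settles the question about densities in Appendix F of Anonymous (2026). The optimal powers of $\log T$ are not determined by our bounds in either setting.
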